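# A Short Proof of the Stability and Delay Guarantees of Linear-Memory Randomized Scheduling for Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Lotfinezhad, Liang and Sousa proved that a pick-and-compare scheduler that remembers a single schedule stabilizes every input rate strictly inside a fraction $\theta$ of the capacity region, and they bounded its average queue-lengths. Their setting has one-hop flows, i.i.d. arrivals with finite second moments, and a finite-state channel whose expected time averages converge uniformly. Candidate schedules must be near-optimal with a fixed positive probability, and their distribution must be insensitive to bounded changes in a large backlog. We give a short, self-contained proof of both results in that setting. The factor $\theta$ is defined through a maximum of two terms. We show that one term asymptotically dominates the other, so that only one needs to be compared with the actual network. A coupling makes this comparison, and a single drift inequality then gives both theorems.**

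## I. INTRODUCTION

A wireless scheduler achieves maximum throughput if, in every time-slot, it maximizes the sum of backlog-rate products [2][3]. This maximization can be expensive. The *pick-and-compare* principle of Tassiulas [4] avoids it by drawing a random candidate and keeping the better of the candidate and the previous schedule. When the channel varies, however, the previous schedule may no longer be a good one. One remedy is to store a schedule for every channel state [5], but the number of states typically grows exponentially with the number of flows.

Lotfinezhad, Liang and Sousa [1] analyzed the Linear-Memory Randomized Scheduling Policy (LM-RSP), which stores only the last schedule. Their main theorem gives stability strictly inside $\theta\Gamma$, where $\Gamma$ is the capacity region. The factor $\theta$ is defined through a *frozen system*, in which the policy continues to act on an old queue-length vector. It involves the larger of two terms. One, $\Phi$, is the normalized service delivered by the frozen system. The other, which we call $\Lambda$, is expressed through the channel variations and the quality of the candidates. The proof in [1] rests on six lemmas and treats the two terms separately. This raises two questions:

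- *Does each term need its own analysis of the moving queues?*
- *Can the actual and frozen systems be compared without expanding their path probabilities?*

We answer these questions under the assumptions of [1], which are restated in Sections III and IV. *First*, we sum the one-slot pick-and-compare inequality inside the frozen system. This gives $\Phi\ge\Lambda-o(1)$ over long frames, so the term $\Lambda$ needs no further treatment. *Second*, we run the actual and frozen systems on the same channel path. When the backlog is large, they can be coupled to choose identical schedules for a whole frame with high probability. These two lemmas and a standard quadratic drift prove Theorems 1 and 2 of [1], with the same $\theta$ and an explicit remainder in the queue-length bound.

Section II discusses earlier work, and Sections III and IV describe the network and the policy. The stability and delay theorems are stated in Sections V and VI, and Section VII concludes. The two appendices contain the proofs of the theorems and the lemmas.

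## II. RELATED WORK

The model, the policy, the frozen system and both theorems are due to [1], which follows the conference paper [6]. We use the numbering of the long version of [1], whose proof is the only one of these theorems that we know. The same authors use a frozen backlog in [7] to analyze a different policy.

The one-slot inequality in our Lemma 1 is of the kind introduced in [4], and a version of it appears as (82) in [1]. There it is unrolled along the actual queue process. This produces six terms to estimate and calls for a weighted ergodic average [1, Lemma 6]. A separate argument handles $\Phi$ [1, Lemma 7]. The passage to the frozen system expands each path probability over $K$ slots into $2^{2K}$ terms [1, Lemma 5]. We freeze the queues before using the inequality, sum it instead of unrolling it, and replace the expansion by a union bound.

Our remaining tools are standard. The multi-slot drift and the frame bound on the queues come from the Lyapunov method of [3][8]. Coupling a slowly adapting chain, step by step, with a copy whose parameter is held fixed is a device of Roberts and Rosenthal [9]; see also [10]. Shah and Shin [11] use the slow variation of queue-based weights to analyze other randomized schedulers. What we add is the asymptotic domination of $\Lambda$ by $\Phi$ and the shorter route through these tools that it permits.

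## III. SYSTEM MODEL

### A. Queueing

There are $N$ one-hop flows, each with its own queue. In slot $t$, the channel state $\mathbf s_t$ lies in a finite set $\mathcal S$ and the schedule $\mathbf I_t$ lies in a finite set $\mathcal I$. They determine the rate vector $\mathbf D_t=\mathbf D(\mathbf s_t,\mathbf I_t)$, whose entries are integers between $0$ and $D_{max}$. We write $\|\cdot\|$ for the Euclidean norm and denote scalar products by juxtaposition. Set $L=\sqrt N D_{max}$, so that $\|\mathbf D_t\|\le L$.

The arrival vectors $\mathbf A_t\in\mathbb Z_+^N$ are i.i.d., with mean $\mathbf a$ and $\mathbb E[A_l(t)^2]\le\tilde A_{max}^2$ for each flow $l$. For $\sigma>0$, let $A_\sigma$ be any positive number with $\mathbb P(\|\mathbf A_t\|>A_\sigma)\le\sigma$. The queue-length vector $\mathbf X_t\in\mathbb Z_+^N$ evolves by

$$\mathbf X_{t+1}=(\mathbf X_t-\mathbf D_t)^++\mathbf A_t. \tag{1}$$

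The proofs are unchanged if packets may leave in their arrival slot, that is, if $\mathbf X_{t+1}=(\mathbf X_t+\mathbf A_t-\mathbf D_t)^+$.

We make explicit two conventions that the proof in [1] also uses. The initial backlog satisfies $\mathbb E\|\mathbf X_0\|^2<\infty$. The arrivals and the policy's fresh random draws in each slot are independent of one another and of the pair $(\mathbf X_0,(\mathbf s_t)_{t\ge0})$.

### B. Channel State Process

The channel is stationary and ergodic with marginal distribution $\pi$. Let $\mathbf Y_t=(\mathbf X_t,\mathbf I_t,\mathbf s_t)$. As in [1], we assume that for each $\eta>0$ there is a $K_{1,\eta}$ such that

$$\sum_{\mathbf s\in\mathcal S}\Big|\pi(\mathbf s)-\frac1K\sum_{m=0}^{K-1}\mathbb P(\mathbf s_{t+m}=\mathbf s\mid \mathbf Y_t)\Big|<\eta \tag{2}$$

for all $K\ge K_{1,\eta}$, all $t$ and all values of $\mathbf Y_t$. Neither the channel nor $\mathbf Y_t$ is assumed to be Markov.

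## IV. SCHEDULING POLICY

The benchmark for the policy is the capacity region [2][3],

$$\Gamma=\sum_{\mathbf s\in\mathcal S}\pi(\mathbf s)\,\text{Convex-Hull}\{\mathbf D(\mathbf s,\mathbf I):\mathbf I\in\mathcal I\}. \tag{3}$$

We use (3) as its definition.

### A. Algorithm Supplying Candidate Schedules

Given a backlog $\mathbf x$ and a channel state $\mathbf s$, a randomized algorithm draws a candidate $\mathbf I^r$ from a distribution $\mu_{\mathbf x,\mathbf s}$ on $\mathcal I$. We assume two properties.

**Property 1.** *There are $\zeta\in[0,1)$ and $\delta\in(0,1]$ such that, for all $\mathbf x$ and $\mathbf s$, with probability at least $\delta$,*

$$\mathbf x\mathbf D(\mathbf s,\mathbf I^r)\ge(1-\zeta)\max_{\mathbf I\in\mathcal I}\mathbf x\mathbf D(\mathbf s,\mathbf I).$$

**Property 2.** *For all $C,\sigma>0$ there is a $B^C_{1,\sigma}>0$ such that, whenever $\|\mathbf x\|\ge B^C_{1,\sigma}$ and $\|\mathbf x'-\mathbf x\|<C$,*

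$$\sum_{\mathbf I\in\mathcal I}|\mu_{\mathbf x,\mathbf s}(\mathbf I)-\mu_{\mathbf x',\mathbf s}(\mathbf I)|\le\sigma\quad\text{for all }\mathbf s\in\mathcal S.$$

### B. Operation of LM-RSP

Fix $\alpha>0$ and $\rho\in(0,1)$. Let $f:(-1,1)\to[0,1]$ be continuous, equal to $0$ on $(-1,-\rho]$ and equal to $1$ on $[\rho,1)$. In [1], $f$ is linear in between. Define $\varphi_{\mathbf 0}=0$ and, for $\mathbf x\neq\mathbf 0$,

$$\varphi_{\mathbf x}(\mathbf s,\mathbf I,\mathbf I')=\frac{\mathbf x\mathbf D(\mathbf s,\mathbf I')-\mathbf x\mathbf D(\mathbf s,\mathbf I)}{\max\big(\mathbf x\mathbf D(\mathbf s,\mathbf I'),\,\mathbf x\mathbf D(\mathbf s,\mathbf I)\big)+\alpha\|\mathbf x\|}.$$

In slot $t$, LM-RSP draws $\mathbf I^r_t$ from $\mu_{\mathbf X_t,\mathbf s_t}$. It starts with $\mathbf I_0=\mathbf I^r_0$. For $t\ge1$ it sets

$$\mathbf I_t=\begin{cases}\mathbf I^r_t&\text{with probability } f\big(\varphi_{\mathbf X_t}(\mathbf s_t,\mathbf I_{t-1},\mathbf I^r_t)\big),\\ \mathbf I_{t-1}&\text{otherwise.}\end{cases}$$

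We need two elementary facts about this rule. Both are noted in [1].

**Fact 1.** *Suppose the two schedules compared at backlog $\mathbf x$ have backlog-rate products $p\ge q$. Then the adopted schedule has product at least $(1-\rho)p-\rho\alpha\|\mathbf x\|$.*

*Proof.* This is clear if the adopted product is $p$. A product $q<p$ can be adopted only if $|\varphi_{\mathbf x}|<\rho$, which means $p-q<\rho(p+\alpha\|\mathbf x\|)$. $\square$

**Fact 2.** *For all $C,\sigma>0$ there is a $B^C_{2,\sigma}>0$ such that, whenever $\|\mathbf x\|\ge B^C_{2,\sigma}$ and $\|\mathbf x'-\mathbf x\|<C$, we have $|f(\varphi_{\mathbf x})-f(\varphi_{\mathbf x'})|\le\sigma$ at every $(\mathbf s,\mathbf I,\mathbf I')$.*

*Proof.* Each of the finitely many functions $\mathbf x\mapsto f(\varphi_{\mathbf x}(\mathbf s,\mathbf I,\mathbf I'))$ depends only on $\mathbf x/\|\mathbf x\|$. Since $\alpha>0$, it is continuous, and hence uniformly continuous, on the compact set of non-negative unit vectors. For $\|\mathbf x\|\ge C$, the unit vectors along $\mathbf x$ and $\mathbf x'$ are within $2C/\|\mathbf x\|$ of each other. $\square$

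## V. STABILITY REGION OF LM-RSP

### A. Key Definitions

Let

$$\Upsilon(\mathbf x)=\sum_{\mathbf s}\pi(\mathbf s)\max_{\mathbf I}\mathbf x\mathbf D(\mathbf s,\mathbf I),\qquad \nu=\min_{l}\sum_{\mathbf s}\pi(\mathbf s)\max_{\mathbf I}D_l(\mathbf s,\mathbf I).$$

As in [1], we assume $\nu>0$. Keeping only the longest queue in the product gives $\Upsilon(\mathbf x)\ge\nu\max_l x_l$. Therefore

$$\|\mathbf x\|\le\frac{\sqrt N}{\nu}\Upsilon(\mathbf x),\qquad \sum_l x_l\le\frac N\nu\Upsilon(\mathbf x). \tag{4}$$

For $\mathbf x\ne\mathbf 0$, define the normalized product $w(\mathbf s,\mathbf I)=\mathbf x\mathbf D(\mathbf s,\mathbf I)/\Upsilon(\mathbf x)$. By (4),

$$0\le w\le c,\qquad\text{where } c=ND_{max}/\nu. \tag{5}$$

By a *state* we mean a time $t$ together with a possible value $\mathbf y$ of $\mathbf Y_t$ whose backlog $\mathbf x$ is non-zero. We leave $t$ implicit in the notation.

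The *frozen system* started from $\mathbf y$ has schedules $\mathbf J_0=\mathbf I_t,\mathbf J_1,\mathbf J_2,\dots$. It obtains $\mathbf J_m$ from $\mathbf J_{m-1}$ by the LM-RSP rule, using the current channel state $\mathbf s_{t+m}$ but always the backlog $\mathbf x$. The channel follows its conditional law given $\mathbf Y_t=\mathbf y$. Writing $\bar{\mathbb E}$ for expectation in this system, set

$$\Phi^K_{\mathbf y}=\frac1K\sum_{m=0}^{K-1}\bar{\mathbb E}\,w(\mathbf s_{t+m},\mathbf J_m),$$

$$\Psi^K_{\mathbf y}=\frac1K\sum_{m=0}^{K-2}\bar{\mathbb E}\big[w(\mathbf s_{t+m},\mathbf J_m)-(1-\rho)w(\mathbf s_{t+m+1},\mathbf J_m)\big].$$

With $1-\zeta'=(1-\rho)(1-\zeta)$, let

$$\Lambda^K_{\mathbf y}=1-\zeta'-\frac{1-\delta}{\delta}\Psi^K_{\mathbf y}-\frac{\sqrt N\rho\alpha}{\delta\nu}.$$

The scaling factor of [1, eq. (21)] is

$$\theta=\liminf_{K\to\infty}\ \inf_{\mathbf y}\ \max\big(\Lambda^K_{\mathbf y},\Phi^K_{\mathbf y}\big), \tag{6}$$

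where the infimum is over all states. By (5), $\theta$ is finite and non-negative. For $\sigma>0$, let $K^{(\theta)}_\sigma$ be any number such that the maximum in (6) is at least $\theta-\sigma$ for every state and every $K\ge K^{(\theta)}_\sigma$.

### B. Theorem on the Stability Region

**Theorem 1** ([1, Theorem 1]). *Assume the model of Section III, Properties 1 and 2, and $\nu>0$. Let $\mathbf a$ lie strictly inside $\theta\Gamma$.*

(a) *There are $\beta_{\mathbf s,\mathbf I}\ge0$ such that*

$$\mathbf a=\sum_{\mathbf s}\pi(\mathbf s)\sum_{\mathbf I}\beta_{\mathbf s,\mathbf I}\mathbf D(\mathbf s,\mathbf I),\qquad \epsilon\triangleq\theta-\max_{\mathbf s}\sum_{\mathbf I}\beta_{\mathbf s,\mathbf I}>0. \tag{7}$$

(b) *Under LM-RSP,*

$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E\|\mathbf X_t\|<\infty.$$

*Proof.* See Appendix A. $\square$

### C. Insights into the Factor $\theta$

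Lemma 1 in Appendix B shows that, for each $\eta>0$ and all large $K$, every state satisfies

$$\Phi^K_{\mathbf y}\le\max(\Lambda^K_{\mathbf y},\Phi^K_{\mathbf y})\le\Phi^K_{\mathbf y}+2c\eta.$$

The maximum can therefore be removed from (6).

**Corollary 1.** *In the model of Section III, with Property 1 and $\nu>0$,*

$$\theta=\liminf_{K\to\infty}\ \inf_{\mathbf y}\ \Phi^K_{\mathbf y}.$$

Thus $\theta$ is the worst-case long-run efficiency of the frozen system. The term $\Lambda$ remains useful for estimating $\theta$, but it does not enlarge the guaranteed region.

## VI. DELAY PERFORMANCE OF LM-RSP

### A. Frame Length $K$ and Backlog Threshold $B$

Take $\epsilon$ from any representation (7), and put $\eta=\epsilon/(12c)$. Choose an integer $K$ with

$$K\ge\max\Big(K_{1,\eta},\ \frac1{\delta\eta},\ K^{(\theta)}_{\epsilon/4}\Big). \tag{8}$$

Then choose $B$ with

$$B\ge\max\big(B^C_{1,\sigma},B^C_{2,\sigma}\big),\qquad\text{where } \sigma=\frac{\eta}{3K},\quad C=K(A_\sigma+L). \tag{9}$$

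### B. Theorem on the Average Queue-Lengths

**Theorem 2.** *Under the assumptions of Theorem 1, for any $K$ and $B$ satisfying (8) and (9),*

$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\sum_{l=1}^N\mathbb E[X_l(t)]\le B\Big(\sqrt N+\frac{2N}{\nu\epsilon}\|\mathbf a\|\Big)+\frac{KN^2(\tilde A_{max}^2+D_{max}^2)}{\nu\epsilon}.$$

*Proof.* See Appendix A. $\square$

This contains Theorem 2 of [1], because a threshold that works for one tolerance also works for any larger tolerance. Indeed, the frame length $K_\epsilon$ of [1, eq. (30)] is at least each of $K_{1,\eta/2}$, $2/(\delta\eta)$ and $K^{(\theta)}_{\epsilon/4}$, so it satisfies (8). The threshold $B^K_\epsilon$ of [1, eq. (31)] is built as in (9), with tolerance $\delta\eta/(4K)$ for the arrivals and $\delta\eta/(16K)$ in Property 2 and Fact 2. Both tolerances are below $\sigma$, so it satisfies (9).

With these choices, our first term is the one in [1]. Our second is $\mathcal O(KN^2/\epsilon)$, where [1] has $\mathcal O(KN^2/(\delta\epsilon))$. As in [1], Little's law converts the bound into one on average delay.

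## VII. CONCLUSION

We have reproved the stability and queue-length theorems of [1] from one summation, one coupling and one drift inequality. Several conditions stated in [1] were not needed: the scale invariance of $\mu_{\mathbf x,\mathbf s}$, the particular shape of $f$ on $(-\rho,\rho)$, the weighted form of (2), and the restriction $\rho\alpha<\delta\nu/\sqrt N$. We have not revisited the estimates of $\theta$, $K$ and $B$ that [1] derives for particular Markovian channels.

## APPENDIX A
## PROOFS OF THE TWO THEOREMS

The argument uses Lemmas 1 and 2, which are stated and proved in Appendix B.

*Proof of Theorem 1(a).* Since $\mathbf a$ is strictly inside $\theta\Gamma$, we have $\theta>0$ and $\lambda\mathbf a\in\theta\Gamma$ for some $\lambda>1$. By (3), $\lambda\mathbf a/\theta$ has a representation with non-negative coefficients that sum to $1$ for each $\mathbf s$. Multiplying them by $\theta/\lambda$ gives (7), with $\epsilon=\theta(1-1/\lambda)$. $\square$

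*Proof of Theorems 1(b) and 2.* Fix a representation (7), and let $\eta$, $K$ and $B$ be as in Section VI-A. For every backlog $\mathbf x$, (7) implies

$$\mathbf x\mathbf a\le(\theta-\epsilon)\Upsilon(\mathbf x). \tag{10}$$

Condition on $\mathbf Y_t=\mathbf y$, with backlog $\mathbf x$. Denote the arrivals and the offered service over the next $K$ slots by

$$\mathbf R=\sum_{m=0}^{K-1}\mathbf A_{t+m},\qquad \mathbf S=\sum_{m=0}^{K-1}\mathbf D_{t+m}.$$

If $\|\mathbf x\|\ge B$, then Lemma 2, Lemma 1 and the bound $K\ge K^{(\theta)}_{\epsilon/4}$ give, in that order,

$$\frac{\mathbb E[\mathbf x\mathbf S\mid \mathbf y]}{K\Upsilon(\mathbf x)}\ \ge\ \Phi^K_{\mathbf y}-c\eta\ \ge\ \max(\Lambda^K_{\mathbf y},\Phi^K_{\mathbf y})-3c\eta\ \ge\ \theta-\frac\epsilon2. \tag{11}$$

Induction on (1) shows that $\mathbf X_{t+K}\le(\mathbf x-\mathbf S)^++\mathbf R$ in each coordinate. Squaring and summing over the coordinates,

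$$\|\mathbf X_{t+K}\|^2\le\|\mathbf x\|^2+2\mathbf x(\mathbf R-\mathbf S)+\|\mathbf R\|^2+\|\mathbf S\|^2.$$

Let $M=N(\tilde A_{max}^2+D_{max}^2)$. Since $\mathbf R$ is independent of $\mathbf Y_t$,

$$\Delta\triangleq\mathbb E\big[\|\mathbf X_{t+K}\|^2-\|\mathbf X_t\|^2\,\big|\,\mathbf y\big]\le K^2M+2K\mathbf x\mathbf a-2\,\mathbb E[\mathbf x\mathbf S\mid\mathbf y].$$

If $\|\mathbf x\|\ge B$, then (10) and (11) give $\Delta\le K^2M-K\epsilon\Upsilon(\mathbf x)$. If $\|\mathbf x\|<B$, then $\Delta\le K^2M+2KB\|\mathbf a\|$ and $\sum_lx_l\le\sqrt NB$. Using (4) in the first case, we obtain in both cases

$$\Delta\le K^2M+2KB\|\mathbf a\|-\frac{K\epsilon\nu}{N}\Big(\sum_lx_l-\sqrt NB\Big). \tag{12}$$

Each $\mathbb E\|\mathbf X_t\|^2$ is finite, because $\mathbf X_t\le\mathbf X_0+\sum_{j<t}\mathbf A_j$. Average (12) over $\mathbf Y_t$ and sum over $t=0,\dots,T$. The left side telescopes and is at least $-\sum_{t<K}\mathbb E\|\mathbf X_t\|^2$, which does not depend on $T$. Dividing by $(T+1)K\epsilon\nu/N$ and letting $T\to\infty$ yields

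$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\sum_l\mathbb E[X_l(t)]\le\sqrt NB+\frac{N}{\nu\epsilon}\big(2B\|\mathbf a\|+KM\big).$$

This is Theorem 2. Since $\|\mathbf X_t\|\le\sum_lX_l(t)$, Theorem 1(b) follows. $\square$

## APPENDIX B
## LEMMAS

**Lemma 1.** *Let $\eta>0$ and $K\ge\max(K_{1,\eta},1/(\delta\eta))$. Then every state $\mathbf y$ satisfies $\Phi^K_{\mathbf y}\ge\Lambda^K_{\mathbf y}-2c\eta$.*

*Proof.* We work in the frozen system and omit the indices $K$ and $\mathbf y$. Put $w^*(\mathbf s)=\max_{\mathbf I}w(\mathbf s,\mathbf I)$ and $h=\sqrt N\rho\alpha/\nu$, and define

$$u_m=\bar{\mathbb E}\,w(\mathbf s_{t+m},\mathbf J_m),\qquad v_m=(1-\rho)\bar{\mathbb E}\,w(\mathbf s_{t+m+1},\mathbf J_m),\qquad u^*_m=\bar{\mathbb E}\,w^*(\mathbf s_{t+m}).$$

Consider the update from $\mathbf J_m$ to $\mathbf J_{m+1}$, conditionally on $\mathbf J_m$ and $\mathbf s=\mathbf s_{t+m+1}$. The larger of the two normalized products being compared is always at least $w(\mathbf s,\mathbf J_m)$. By Property 1, with probability at least $\delta$ it is also at least $(1-\zeta)w^*(\mathbf s)$. Its conditional mean is therefore at least

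$$\delta(1-\zeta)w^*(\mathbf s)+(1-\delta)w(\mathbf s,\mathbf J_m).$$

By Fact 1 and (4), the normalized product adopted is at least $1-\rho$ times the larger one, minus $h$. Taking expectations,

$$u_{m+1}\ge\delta(1-\zeta')u^*_{m+1}+(1-\delta)v_m-h. \tag{13}$$

We sum (13) over $m=0,\dots,K-2$. The definitions of $\Phi$ and $\Psi$, together with (5), give

$$\sum_{m=0}^{K-2}u_{m+1}\le K\Phi,\qquad \sum_{m=0}^{K-2}v_m=K\Phi-u_{K-1}-K\Psi\ge K(\Phi-\Psi)-c.$$

Since $\sum_{\mathbf s}\pi(\mathbf s)w^*(\mathbf s)=1$, (2) and (5) give

$$\sum_{m=0}^{K-2}u^*_{m+1}\ge K(1-c\eta)-c.$$

Substituting these bounds, using $0\le1-\zeta'\le1$, and dividing by $K$, we find

$$\Phi\ge\delta(1-\zeta')+(1-\delta)(\Phi-\Psi)-h-\delta c\eta-\frac cK.$$

Solving for $\Phi$ gives $\Phi\ge\Lambda-c\eta-c/(\delta K)\ge\Lambda-2c\eta$. $\square$

The next proof uses maximal coupling [12, Proposition 4.7]: any two distributions $\mu,\mu'$ on a finite set are the laws of a pair of random variables that differ with probability $\frac12\sum_i|\mu(i)-\mu'(i)|$.

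**Lemma 2.** *Let $\eta>0$ and $K\ge1$, and let $B$ satisfy (9). Then every state $\mathbf y$ with $\|\mathbf x\|\ge B$ satisfies*

$$\frac1{K\Upsilon(\mathbf x)}\,\mathbb E\Big[\sum_{m=0}^{K-1}\mathbf x\mathbf D_{t+m}\,\Big|\,\mathbf Y_t=\mathbf y\Big]\ge\Phi^K_{\mathbf y}-c\eta.$$

*Proof.* We construct the actual and frozen systems together. First draw the channel states and the arrivals of slots $t,\dots,t+K-1$ from their conditional law given $\mathbf Y_t=\mathbf y$. Both systems use this channel path, and both start from $\mathbf J_0=\mathbf I_t$.

For $m=1,\dots,K-1$ in turn, the draws made so far determine $\mathbf X_{t+m}$. Draw the two candidates from a maximal coupling of $\mu_{\mathbf X_{t+m},\mathbf s_{t+m}}$ and $\mu_{\mathbf x,\mathbf s_{t+m}}$. Then draw one independent uniform variable on $[0,1]$. Each system accepts its candidate if this variable is below its own acceptance probability. Viewed alone, each system has its correct law.

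Let $G$ be the event that all $K$ arrival vectors have norm at most $A_\sigma$. It is decided before any candidate is drawn, and $\mathbb P(G^c)\le K\sigma$. On $G$, whatever schedules are chosen, (1) gives

$$\|\mathbf X_{t+m}-\mathbf x\|\le m(A_\sigma+L)<C\qquad(0\le m<K).$$

Suppose $G$ holds and $\mathbf I_{t+m-1}=\mathbf J_{m-1}$. By Property 2, the next candidates differ with conditional probability at most $\sigma$. If they agree, then by Fact 2 the acceptance decisions differ with conditional probability at most $\sigma$. A union bound over the first slot of disagreement gives

$$\mathbb P(\mathbf I_{t+m}\ne\mathbf J_m\text{ for some }m<K)\le K\sigma+2K\sigma=\eta.$$

The averages $\frac1K\sum_{m<K}w(\mathbf s_{t+m},\mathbf I_{t+m})$ and $\frac1K\sum_{m<K}w(\mathbf s_{t+m},\mathbf J_m)$ thus coincide with probability at least $1-\eta$. Both lie in $[0,c]$, so their expectations differ by at most $c\eta$. These expectations are the left side of the claimed inequality and $\Phi^K_{\mathbf y}$, respectively. $\square$
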